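# Inductive Inference from Two Words: Hard-to-Separate Pairs Yield Hard Instances

Claude

*Autonomous unpublished manuscript*

#### Abstract

Wehar showed that a smallest Turing machine fitting a fixed number of timed examples can be found in polynomial time. He asked how hard the corresponding problem is for DFAs with just two example words. We show that any pair of words that is hard to separate can be turned into hard instances of this problem. If two distinct binary words of length at most $\ell$ cannot be separated with $m$ states, then 3SAT on $N\le m$ variables reduces, non-uniformly and in time $\ell^{O(\log^7 m)}$, to deciding whether two binary words can be separated with $5N+10$ states or need more than $m$.

Assume that 3SAT needs circuits of size $2^{N^\delta}$ for some $\delta>0$ and all large $N$. Then the two-word problem is solvable in quasi-polynomial time if and only if polylogarithmically many states separate every pair of words. A recent preprint shows that they do not. Given that result and the same assumption, no quasi-polynomial time algorithm can estimate the optimal number of states even to within a fixed power.

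## 1 Introduction

**Definition 1.1.** For distinct binary words $u$ and $v$, let $\operatorname{sep}(u,v)$ be the least number of states in a DFA that accepts exactly one of them. The problem 2-$\mathcal D$ asks, given $u$, $v$ and $s$, whether $\operatorname{sep}(u,v)\le s$. Let $\operatorname{Sep}(n)$ be the maximum of $\operatorname{sep}(u,v)$ over distinct binary words of length at most $n$.

Wehar [15] studied the problem $k$-IIP, which asks whether some two-tape Turing machine with at most $s$ states matches $k$ given triples (input, output bit, unary deadline). He proved that $k$-IIP is in P for every $k$, and asked whether 2-$\mathcal D$ is in P or NP-hard.

With unboundedly many examples, the smallest consistent DFA is NP-hard to find [6], even approximately to within a fixed power [14]. With two examples over an unbounded alphabet, NP-hardness follows from results on identity checking [1, 9], as noted in [4]. We know of no published hardness result for two binary words.

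The obstacle is that enumeration solves 2-$\mathcal D$ in time
$$n^{O(1)}\,2^{O(\operatorname{Sep}(n)\log \operatorname{Sep}(n))}. \tag{1}$$
Montoya [12] observes that, under the Exponential Time Hypothesis, NP-hardness would force $\operatorname{Sep}(n)$ to exceed every power of $\log n$. For decades the best lower bound on $\operatorname{Sep}(n)$ was $\Omega(\log n)$ [7], while published upper bounds are powers of $n$ [5, 16]. The recent preprint [17] gives a superpolylogarithmic lower bound. We use only its qualitative conclusion, that $\operatorname{Sep}(n)$ is not $O(\log^c n)$ for any constant $c$.

A large value of $\operatorname{Sep}(n)$ shows that enumeration is slow, but says nothing directly about other algorithms. Our main result, Theorem 4.1, supplies the converse to (1). It takes any pair that $m$ states cannot separate and uses it as a black box to encode a formula with $N\le m$ variables. Satisfiable formulas yield pairs that need at most $5N+10$ states. Unsatisfiable formulas yield pairs that need more than $m$, however large $m$ is compared with $N$. The theorem uses no complexity assumption and does not depend on [17]. We derive running time bounds from it under the following hypothesis.

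**Hypothesis 1.2.** There is a $\delta>0$ such that, for all large $N$, deciding satisfiability of 3CNF formulas with $N$ variables requires circuits of size at least $2^{N^\delta}$.

The reduction has three steps. Section 2 encodes a formula as a word with inverses. It uses commutator gates as in Barrington [2], and it borrows from Kozma and Thom's short laws for symmetric groups [10] the idea of walking at random until a long cycle appears. The new point is that our word can remain nontrivial on five points, yet vanishes on $m$ points whenever the formula is unsatisfiable. Section 3 removes the inverses by using the given pair to form Ore fractions [13]. Section 4 passes from permutations to arbitrary automata by forcing words into a subgroup, a strategy used in [1]. Lower bounds on $\operatorname{Sep}(n)$ must also handle arbitrary maps, so this step may overlap with the methods of [17]. We prove the form we need in full.

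## 2 Basic Construction

Logarithms are to base 2, and maps act on the right. Throughout, $m\ge5$, $1\le N\le m$, and $\varphi$ is a 3CNF formula with $N$ variables and no repeated clauses. Let $X=\{a,b,x_1,\dots,x_N\}$ and $r=N+2$.

A *group word* may contain inverses of letters, and a *positive word* may not. We write $w^g=g^{-1}wg$. An *assignment* maps $X$ into a group. It is *standard* if $a=(1\,2\,3)$, $b=(1\,2\,3\,4\,5)$, and each $x_i$ is either $a$ ("true") or the identity ("false"). Every standard assignment generates $\operatorname{Alt}(5)$.

We use two published results.

* **Helfgott and Seress [8].** Every connected undirected Cayley graph of $\operatorname{Alt}(d)$ or $\operatorname{Sym}(d)$ has diameter $\exp(O(\log^4 d\,\log\log d))$.
* **Maróti [11].** A primitive group of degree $d$ has order less than $d^{1+\lfloor\log d\rfloor}$, or is one of $M_{11},M_{12},M_{23},M_{24}$ in its 4-transitive action, or lies between $\operatorname{Alt}(k)^j$ and $\operatorname{Sym}(k)\wr\operatorname{Sym}(j)$ with $d=\binom ki^j$.

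In the last case the group acts faithfully on $kj$ points, and $kj<d$ unless $d\le4$ or the group contains $\operatorname{Alt}(d)$. Checking the four Mathieu orders, we obtain:

(∗) A primitive group of degree $d\ge2$ has order at most $d^{2\log d}$, or is $\operatorname{Alt}(d)$ or $\operatorname{Sym}(d)$ with $d\ge5$, or embeds in $\operatorname{Sym}(d-1)$.

**Proposition 2.1.** There is a group word $W$ over $X$, of length $2^{O(\log^7 m)}$, with the following properties. If $\varphi$ is satisfiable, then $W=a$ under some standard assignment. If $\varphi$ is unsatisfiable, then $W=1$ under every assignment into $\operatorname{Sym}(m)$.

*Proof.* All 3-cycles are conjugate in $\operatorname{Alt}(5)$. Two 3-cycles sharing exactly one point have a 3-cycle as their commutator, and every 5-cycle is a product of two 3-cycles. We can therefore fix words $c_1,\dots,c_4$ in $a,b$ such that standard assignments satisfy
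$$[a^{c_1},a^{c_2}]=a,\qquad a^{c_3}a^{c_4}=b.$$
Define
$$w\wedge w'=[w^{c_1},(w')^{c_2}],\qquad w\vee w'=ww'(w\wedge w')^{-1}.$$
Under any assignment, $w\wedge w'=1$ if either argument is 1, and $w\vee w'=1$ if both are. Under a standard assignment, these gates compute AND and OR on the values $\{1,a\}$. A balanced tree of gates with $k$ nonempty arguments is at most $k^{O(1)}$ times as long as its longest argument.

We also need a negation that stays sound in groups much larger than $\operatorname{Alt}(5)$. Put $R=\lfloor m^{2\log m}\rfloor$. A *test group* is $\operatorname{Alt}(d)$ or $\operatorname{Sym}(d)$ with $5\le d\le m$, or a nonabelian simple group of order at most $R$. By [8], some $D=2^{O(\log^5m)}$ bounds the diameter of every connected Cayley graph of every test group.

**Claim 2.1.** There is a group word $\operatorname{NOT}(y)$ over $X\cup\{y\}$, of length $2^{O(\log^5m)}$, such that:

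1. $\operatorname{NOT}(1)=a$ under every standard assignment;
2. $\operatorname{NOT}(g)=1$ whenever the assignment generates a test group $T$ and $1\ne g\in T$.

*Proof.* Fix an assignment, $T$ and $g$ as in part 2, and let $T_0$ be the normal closure of $g$ in $T$. Either $T_0=T$, or $T=\operatorname{Sym}(d)$ and $T_0=\operatorname{Alt}(d)$. In both cases $T_0$ is a test group. Moreover, if $g'$ is any $T$-conjugate of $g^{\pm1}$, then the $T_0$-conjugates of $g'$ generate $T_0$.

Consider two random walks, each staying in place with probability $1/2$. The first moves in $T$ by a uniform letter of $X\cup X^{-1}$. The second moves in $T_0$ by a uniform $T$-conjugate of $g^{\pm1}$, with a uniform sign. We bound their eigenvalues in a nontrivial irreducible unitary representation $\rho$ of the group in question.

For the first walk, let $v$ be a unit vector. The mean of $\|\rho(f)v-v\|^2$ over $f\in T$ is 2. Every $f$ is a product of at most $D$ letters and inverses, so some letter $x$ has $\|\rho(x)v-v\|^2\ge2/D^2$. The eigenvalues are therefore at most $1-1/(2rD^2)$.

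For the second walk, use the Hilbert–Schmidt norm scaled so that $\|I\|=1$. The quantity $\|\rho(f)-I\|$ is subadditive and invariant under conjugation and inversion, and its mean square over $T_0$ is 2. Hence $\|\rho(g')-I\|^2\ge2/D^2$ for every possible step $g'$. The step distribution is a symmetric class function, so it acts as the scalar
$$1-\tfrac14\,\mathbb E\,\|\rho(g')-I\|^2\le1-1/(2D^2).$$

All eigenvalues of both walks are nonnegative. After $t$ steps, each walk is thus within total variation distance $\eta=\sqrt{\max(m!,R)}\,e^{-t/(2rD^2)}$ of uniform. Choose $t=2^{O(\log^5m)}$ so that $(t+1)\eta\le1/(2R)$.

Let $h(y)$ be a product of $t$ independent factors. Each factor is empty with probability $1/2$ and is otherwise $(y^{\pm1})^w$, where the sign is uniform and $w$ is the word spelled by $t$ steps of the first walk. The distribution of this word does not depend on the assignment or on $g$. We have $h(1)=1$, and $h(g)$ is within $1/(2R)$ of uniform on $T_0$.

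Let $E$ be the set of positive integers $e\le2m$ with $e\equiv1\pmod3$. At least a $1/R$ fraction of the elements $f$ of the coset $aT_0$ satisfy $f^e=1$ for some $e\in E$. If $T$ is simple of order at most $R$, the identity suffices. Otherwise $aT_0$ contains all permutations of $d$ points of at least one parity. We can then choose $d'\in\{d-3,\dots,d\}$, not divisible by 3, such that $aT_0$ contains all $d'$-cycles. There are at least $d!/(6m)\ge d!/R$ of these, and one of $d',2d'$ lies in $E$.

So with probability at least $1/(2R)$, some $e\in E$ satisfies $(a\,h(g))^e=1$. Every test group embeds in $\operatorname{Sym}(R)$, so up to isomorphism there are at most $(R!)^{r+1}$ choices of the assignment and $g$. By a union bound, there is a list of $R^{O(1)}$ words $h_j$ that contains a successful word for every choice. Put
$$\operatorname{NOT}(y)=\bigwedge_{j,\ e\in E}\bigl(a\,h_j(y)\bigr)^e,$$
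using a balanced tree. In the situation of part 2, some argument is 1. In the situation of part 1, every argument is $a^e=a$. ∎

Translate $\varphi$ into a word using balanced trees of gates, with $x_i$ for the $i$th variable and $\operatorname{NOT}(x_i)$ for its negation. Let $F$ be the $\wedge$ of this word with $a$, so that $F$ is a commutator. Since $\operatorname{Alt}(5)$ is a test group, $F$ computes $\varphi$ on standard assignments.

Suppose that $\varphi$ is unsatisfiable and an assignment generates a test group. Declare the $i$th variable true when $x_i\ne1$. By Claim 2.1, the word of every false literal has value 1. Some clause is false, so $F=1$.

To reach all subgroups of $\operatorname{Sym}(m)$, we iterate the substitution
$$\Phi(a)=F,\qquad \Phi(b)=F^{c_3}F^{c_4},\qquad \Phi(x_i)=F\wedge x_i.$$
It acts on assignments by giving each letter $x$ the value of $\Phi(x)$, and this action commutes with group homomorphisms. A satisfying standard assignment is a fixed point. Any assignment with $F=1$ is sent to the trivial assignment, which is also a fixed point.

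**Claim 2.2.** Let $\varphi$ be unsatisfiable, let $d\le m$, and put $\tau(d)=\lfloor2\log^2d\rfloor$. Then $\Phi^{\tau(d)}$ makes every assignment into $\operatorname{Sym}(d)$ trivial.

*Proof.* We use induction on $d$, the case $d=1$ being immediate. Let $G$ be the group that the assignment generates. If $G$ is intransitive, apply the induction hypothesis to each orbit. If $G$ is transitive with a system of $k$ blocks, $1<k<d$, then after $\tau(k)$ steps every block is fixed setwise. After $\tau(d/k)$ further steps the assignment is trivial, and $\tau(k)+\tau(d/k)\le\tau(d)$.

If $G$ is primitive, apply (∗). An embedding into $\operatorname{Sym}(d-1)$ is handled by induction. If $G$ is $\operatorname{Alt}(d)$ or $\operatorname{Sym}(d)$ with $d\ge5$, one step suffices.

There remains the case $|G|\le d^{2\log d}$. A nontrivial group of order at most $R$ has a simple quotient that is either abelian or a test group. In that quotient $F=1$, so the next assignment generates a proper subgroup. The order therefore drops by at least half in each step, and $\lfloor\log|G|\rfloor\le\tau(d)$ steps suffice. ∎

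Take $W=\Phi^{\tau(m)}(a)$. Each of the $O(\log^2m)$ substitutions multiplies the length by $2^{O(\log^5m)}$. This proves the proposition. ∎

## 3 Conversion to Positive Words

**Theorem 3.1.** Suppose that $\ell\ge2$ and $\operatorname{Sep}(\ell)>m$. There are positive words $W^+,W^-$ over $X$, of length $\ell^{O(\log^7m)}$, with the following properties. If $\varphi$ is satisfiable, they differ under some standard assignment. Otherwise they agree under every assignment into $\operatorname{Sym}(m)$.

*Proof.* Take distinct binary words of length at most $\ell$ that no $m$-state DFA separates. They agree whenever their two letters are replaced by elements of $\operatorname{Sym}(m)$, since a disagreement would give a separating DFA.

Cancel their longest common prefix. If one remainder is empty, append to both the letter that the other remainder does not start with. The resulting words start with different letters and still agree in $\operatorname{Sym}(m)$. Thus there are positive words $U_0,U_1$, of length at most $\ell$, such that
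$$f\,U_0(f,g)=g\,U_1(f,g)\qquad\text{for all }f,g\in\operatorname{Sym}(m). \tag{2}$$

We show by induction on $k$ that every group word of length at most $2^k$ agrees throughout $\operatorname{Sym}(m)$ with a fraction $AB^{-1}$, where $A$ and $B$ are positive words of length at most $(\ell+1)^k$. For $k=0$, take one of $A,B$ to be empty. For a longer word, write its two halves as $A_1B_1^{-1}$ and $A_2B_2^{-1}$. By (2),
$$A_1B_1^{-1}A_2B_2^{-1}=\bigl(A_1\,U_0(B_1,A_2)\bigr)\bigl(B_2\,U_1(B_1,A_2)\bigr)^{-1}.$$
This multiplies the length bound by $\ell+1$.

Apply this to $W$, with $k=O(\log^7m)$, and call the resulting words $W^+$ and $W^-$. Since $\operatorname{Alt}(5)\le\operatorname{Sym}(m)$, both properties follow from Proposition 2.1. ∎

## 4 Generalization for Arbitrary Automata

**Theorem 4.1.** There is an algorithm with the following behavior. Let $m\ge5$, $\ell\ge2$ and $1\le N\le m$, and suppose that $\operatorname{Sep}(\ell)>m$. Given advice depending only on $(\ell,m,N)$ and a 3CNF formula $\varphi$ with $N$ variables, it outputs distinct binary words $u,v$ such that:

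* if $\varphi$ is satisfiable, then $\operatorname{sep}(u,v)\le5N+10$;
* if $\varphi$ is unsatisfiable, then $\operatorname{sep}(u,v)>m$.

The advice length and the running time are $\ell^{O(\log^7m)}$.

*Proof.* We first replace the letters by words that every small automaton must treat as permutations, without changing their values in $\operatorname{Alt}(5)$.

**Claim 4.1.** There are positive words $P$ and $Y_x$ ($x\in X$) over $X$, of length $m^{O(\log m)}$, such that:

1. $P=1$ and $Y_x=x$ under every assignment into $\operatorname{Alt}(5)$;
2. whenever the letters act as arbitrary maps on an $m$-element set $Q$, every $Y_x$ permutes the image $QP$.

*Proof.* There are $m^{mr}$ actions of $X$ on $Q$. Each induces a coordinatewise action on the set of pairs $\Omega=Q\times Q$, which has size $M=m^2$. Relative to an action and a list $\Sigma$ of positive words, we use the following terms.

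* A pair is *open* if its coordinates differ but some product of words from $\Sigma$ makes them equal. Words of $\Sigma$ send non-open pairs to non-open pairs.
* A pair is *active* if it lies in $\Omega\sigma$ for some $\sigma\in\Sigma$.
* Two pairs are *linked* if each is sent to the other by some word of $\Sigma$.
* A set $H\subseteq\Omega$ is a *hub set* if every open active pair is linked to a member of $H$.

We construct lists $\Sigma_0,\Sigma_1,\dots$ such that, for every action, $\Sigma_i$ has a hub set of size at most $M/2^i$. For each $x\in X$, every list will contain a word $y_x$ that agrees with $x$ throughout $\operatorname{Alt}(5)$. The list $\Sigma_0$ consists of the letters and the empty word, and has hub set $\Omega$.

Put $\epsilon=1/(2M^2)$, and choose $\nu=m^{O(1)}$ such that
$$m^{mr}\bigl(2^{-\nu}+M^2(1-\epsilon^2/8)^\nu\bigr)<1. \tag{3}$$
Every list will have at most $K=\nu^2M+r$ words. Put $L=2K^4/\epsilon$. These parameters stay the same in all rounds.

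Suppose that $\Sigma$ has been constructed. Fix an action, and walk on $\Omega$ by applying uniformly random words from $\Sigma$. Let $V(p,q)$ be the expected number of visits to $q$ at times $0,\dots,L-1$, starting from $p$. Call $q$ *frequent* if $V(q,q)\ge\epsilon L$. Let $w$ be a product of $t$ random words from $\Sigma$, with $t$ uniform in $\{0,\dots,2L-1\}$. We record three facts.

(a) *With probability at least $1/2$, every pair in $\Omega w$ is frequent.*

Counting from the first visit shows that the expected number of visits to $q$ in any $L$ consecutive times is at most $V(q,q)$. So $\Pr[pw=q]<\epsilon$ when $q$ is not frequent. Now sum over $p$ and $q$.

(b) *Suppose that $p$ is frequent and a product of at most four words of $\Sigma$ sends $p$ to $s$. Let $\theta$ be the probability that the walk from $p$ visits $s$ before time $L$. Then $\theta\ge\epsilon/2$ and $V(s,p)\ge\epsilon L/2$.*

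This is immediate if $s=p$. Otherwise, at each visit to $p$, the walk follows a shortest path to $s$ with probability at least $K^{-4}$, and this path does not revisit $p$. The expected number of visits to $p$ before the first visit to $s$ is therefore at most $K^4$. Hence
$$\epsilon L\le V(p,p)\le K^4+\theta\,V(s,p),$$
so $\theta\,V(s,p)\ge\epsilon L/2$. Both bounds follow, since $\theta\le1$ and $V(s,p)\le L$.

(c) *If frequent pairs $p$ and $q$ can each reach the same pair $s$ using at most four words, then $\Pr[pw=q]\ge\epsilon^2/8$.*

By (b), the walk from $p$ visits $q$ at least $(\epsilon/2)(\epsilon L/2)$ times in expectation before time $2L$. Divide by $2L$.

The distribution of $w$ does not depend on the action. By (3), we can therefore fix samples $z_1,\dots,z_\nu$ of $w$ with two properties for every action. Some $\Omega z_i$ consists of frequent pairs, and for all $p,q$ as in (c), some $z_j$ sends $p$ to $q$.

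Fix $\sigma\in\Sigma$ and put $z=\sigma z_1\cdots z_\nu$. The next list $\Sigma'$ consists of the words
$$\sigma z_1\cdots z_i\;z_j\;z_{i+1}\cdots z_\nu\;z^k\qquad(1\le i,j\le\nu,\quad M\le k<2M), \tag{4}$$
together with the words $y_x'=y_xz^{30M}$. It has $K$ entries. Since $\operatorname{Alt}(5)$ has exponent 30, the word $y_x'$ agrees with $x$ there.

We now halve the hub set. Fix an action, a hub set $H$ for $\Sigma$, and an index $i$ such that $\Omega z_i$ consists of frequent pairs. Put $z'=\sigma z_1\cdots z_i$. Let $J$ be the set of pairs in $\Omega z^M$ that are open for $\Sigma$. Every word of $\Sigma'$ is a product of words of $\Sigma$ and ends in $z^M$. So $J$ contains every pair that is open and active for $\Sigma'$.

Let $p\in J$. The pair $pz'$ is frequent and active for $\Sigma$. It is also open, because $p$ lies on a cycle of $z$ and so $pz'$ leads back to $p$. Let $H(p)$ be the set of members of $H$ that $pz'$ can reach using at most four words of $\Sigma$.

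We claim that $|H(p)|\ge2$. The pair $pz'$ is linked to some $h\in H$. Let $C$ be the set of open pairs linked to $h$. Since $pz'$ lies in $C$ and can reach the diagonal, some word of $\Sigma$ sends a member of $C$ to a pair $s\notin C$. By way of $h$, the pair $pz'$ reaches $s$ using three words. By (b), $s$ leads back to $pz'$, so $s$ is open. It is also active, so it is linked to a hub $h'\neq h$. Both $h$ and $h'$ lie in $H(p)$.

Choose a maximal set $H'\subseteq J$ for which the sets $H(q)$, $q\in H'$, are pairwise disjoint. Then $|H'|\le|H|/2$. For each $p\in J$, some $q\in H'$ has $H(p)\cap H(q)\ne\emptyset$. The pairs $pz'$ and $qz'$ are then as in (c), so some $z_j$ sends $pz'$ to $qz'$. The corresponding word (4) sends $p$ to $qz^{k+1}$. This equals $q$ for a suitable $k$, because $q$ lies on a $z$-cycle of length at most $M$. In the same way, some word (4) sends $q$ to $p$. Thus $H'$ is a hub set for $\Sigma'$.

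Each round multiplies the maximum word length by $m^{O(1)}$. After $\lfloor\log M\rfloor+1$ rounds the hub set is empty, so no active pair is open. Using the final list, put $P=y_a^{30}$ and $Y_x=y_xP$. Part 1 is immediate. Every pair of elements of $QP$ is active, so $Y_x$ is injective on $QP$. Since $Y_x$ ends in $P$, it maps $QP$ into itself. This gives part 2. ∎

Let $W^\pm(Y)$ be the words of Theorem 3.1 with each letter $x$ replaced by $Y_x$. Encode the $i$th letter of $X$ by the binary word $0^{i-1}1$. Let $u$ and $v$ be the encodings of $P\,W^+(Y)$ and $P\,W^-(Y)$.

Suppose that $\varphi$ is satisfiable, and take a standard assignment under which $W^+$ and $W^-$ differ. Build a DFA whose state consists of a point in $\{1,\dots,5\}$ and a counter in $\{1,\dots,r\}$. On reading 0 it increments the counter, unless the counter is already $r$. On reading 1 with counter value $i$, it applies the value of the $i$th letter to the point and resets the counter to 1. By part 1 of Claim 4.1, some starting point, with counter 1, leads to different states on $u$ and $v$. Thus $\operatorname{sep}(u,v)\le5r=5N+10$.

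Suppose that $\varphi$ is unsatisfiable. Take any DFA with at most $m$ states, and pad its state set $Q$ to size $m$. The letters of $X$ act on $Q$ through their encodings. After reading $P$, the DFA is in the set $QP$, which the words $Y_x$ permute. By Theorem 3.1, $W^+(Y)$ and $W^-(Y)$ agree on this set, so the DFA does not separate $u$ and $v$. If $u$ and $v$ happen to be identical, we output the original hard pair instead.

The advice consists of the hard pair, the word $\operatorname{NOT}$, and the words $P$ and $Y_x$. Everything else is explicit substitution, on words of length $\ell^{O(\log^7m)}$. ∎

**Corollary 4.2.** Under Hypothesis 1.2, the following are equivalent.

1. $\operatorname{Sep}(n)\le(\log n)^{O(1)}$.
2. 2-$\mathcal D$ is solvable in quasi-polynomial time, that is, in time $2^{(\log n)^{O(1)}}$.
3. For some constant $C\ge1$, a quasi-polynomial time algorithm outputs a number between $\operatorname{sep}(u,v)$ and $\operatorname{sep}(u,v)^C$.

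Consequently, under Hypothesis 1.2 and by the lower bound of [17], all three are false.

*Proof.* Statement 1 implies statement 2 by (1). Statement 2 implies statement 3 by trying each $s\le n+2$.

Assume statement 3, with running time $2^{O(\log^d n)}$ for some $d\ge1$. For large $\ell$, put $m=\operatorname{Sep}(\ell)-1$ and $N=\lfloor m^{1/C}/5\rfloor-2$. Both tend to infinity with $\ell$. Since $(5N+10)^C\le m$, the algorithm distinguishes the two cases of Theorem 4.1. Hardwiring the advice gives circuits for 3SAT on $N$ variables, and Hypothesis 1.2 yields
$$N^\delta=O\bigl((\log\ell\cdot\log^7m)^d\bigr).$$
Hence $m^{\delta/C}/\log^{7d}m=O(\log^d\ell)$, which gives statement 1. ∎

**Corollary 4.3.** If $\operatorname{Sep}(n)\ge2^{(\log n)^\gamma}$ for some $\gamma>0$ and all large $n$, then 2-$\mathcal D$ is NP-hard under many-one reductions computed by circuits of quasi-polynomial size. Under Hypothesis 1.2, the converse also holds.

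*Proof.* For the first statement, put $m=5N+10$. Some $\ell$ that is quasi-polynomial in $N$ satisfies $\operatorname{Sep}(\ell)>m$, so Theorem 4.1 applies.

For the converse, combine a reduction of size $q(N)=2^{\log^dN}$ with (1). Hypothesis 1.2 forces $\operatorname{Sep}(q(N))\ge N^{\delta/2}$ for all large $N$. Since $\operatorname{Sep}$ is nondecreasing, the stated bound follows. ∎

## 5 Conclusion

The algorithm in [15] proves that a small machine always exists and then enumerates all small machines. For DFAs with two examples, Theorem 4.1 limits how much any other method can gain over this one. Suppose that 3SAT needs circuits of size $2^{\Omega(N)}$ for all large $N$, and let $T(n)\ge n$ be a nondecreasing time bound for 2-$\mathcal D$. Taking $m=\operatorname{Sep}(n)-1$ and $N=\lfloor m/5\rfloor-2$ gives
$$T\bigl(n^{O(\log^7\operatorname{Sep}(n))}\bigr)\ge2^{\Omega(\operatorname{Sep}(n))}.$$
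This matches (1) up to a logarithmic factor in the exponent and a quasi-polynomial change in the input length.

We have not shown that 2-$\mathcal D$ is NP-hard under polynomial time reductions, and our reduction is non-uniform. Apart from the hard pair, its advice is obtained by sampling. A uniform randomized version therefore needs only an efficient way to produce hard pairs.

A last question in [15] is how little space suffices for $k$-IIP. A short argument, in the style of the locking sequences of Blum and Blum [3], shows that logarithmic space suffices for two triples only if $\mathrm P=\mathrm L$. We assume a fixed work alphabet, and that a machine may read a symbol and give its output in the same step.

**Proposition 5.1.** 2-IIP is P-complete under logspace many-one reductions.

*Proof.* Membership in P is proved in [15]. Say that a machine *fires* on $w$ if it matches the triples $(w0,0,|w|+1)$ and $(w1,1,|w|+1)$. On any proper extension of $w$, such a machine halts after seeing only $|w|+1$ symbols. It therefore fires on no proper extension of $w$.

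Fix a language $\mathcal L\in\mathrm P$. Let the block $\beta(y)$ be a self-delimiting code of $y$ followed by $0^{p(|y|)}1$, for a sufficiently large polynomial $p$. There is a machine $U$ that reads a sequence of blocks at one symbol per step. It copies each $y$, and while the zeros pass it decides whether $y\in\mathcal L$ and clears its work tape. After the first block with $y\in\mathcal L$, it outputs the next bit. Let $s$ be its number of states.

There are finitely many machines with at most $s$ states. Among all concatenations of blocks of nonmembers of $\mathcal L$, fix a word $z$ that maximizes how many of these machines fire on some prefix of $z$. If $y\in\mathcal L$, then $U$ fires on $z\beta(y)$. If $y\notin\mathcal L$, then a machine with at most $s$ states firing on $z\beta(y)$ would contradict the choice of $z$. The reduction outputs $s$ and the two triples for $w=z\beta(y)$. ∎
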